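# ERROR ESTIMATES FOR FINITE ELEMENT SHAPE OPTIMIZATION IN PLANE FRICTIONLESS CONTACT

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *The equilibrium energy of a plane elastic body on a rigid frictionless foundation is minimized over Lipschitz contact boundaries. For Lipschitz elasticity coefficients, bounded body forces and piecewise Lipschitz tractions, linear finite elements give the optimal value with error $O(h^\theta)$, $\theta>0$. If the slope bound is below a threshold depending only on the ellipticity constants, then $\theta=1$, and this exponent is best possible. For almost every load in an explicit random family, the optimal shape is unique and the discrete shapes and states converge at algebraic rates.*

**Résumé.** — *Pour des coefficients lipschitziens et des charges assez régulières, on établit des vitesses de convergence en optimisation de forme avec contact unilatéral. L'ordre obtenu pour la valeur optimale est le meilleur possible lorsque la pente admissible est petite.*

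## 1. INTRODUCTION

We consider the design of the contact boundary of a plane elastic body resting on a rigid frictionless foundation. The boundary is a Lipschitz graph, and the cost is the total potential energy at equilibrium.

Haslinger and Neittaanmäki [13, Theorem 3.1] proved that a subsequence of the discrete optimal shapes tends to an optimal shape, and that the states converge weakly on interior subdomains. The later theory in [11, 14] also rests on compactness and gives no rate. Rates are known for smooth shapes and linear state equations under second order optimality conditions [5, 8, 17], and for shape gradient flows [10]. For contact on a fixed domain, optimal estimates are known when the solution is smoother than $H^{3/2}$ [4]. These results do not apply here, because any admissible Lipschitz graph can be the optimal shape (Section 5). We know of no earlier rate for the present problem.

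We keep the admissible set and the discrete problem of [13], and allow anisotropic, inhomogeneous materials. We ask more of the data than [13] does, namely (A1)–(A3) of Section 2, but assume nothing about the optimal shapes or their states. After estimating the state near the boundary (Section 3), we prove the following in Section 4.

- The optimal value is approximated with error $O(h^\theta)$ for some $\theta>0$, whatever the slope bound $C_1$.
- If $C_1\le C_*$, where $C_*$ depends only on the ellipticity constants, the error is $O(h)$. On graded meshes it is then $O(h^2|\log h|)$.
- After almost every one of a family of arbitrarily small perturbations of the body force, the optimal shape is unique. The whole sequence of discrete shapes and states then converges strongly, at algebraic rates.

An example in Section 5 shows that the exponents in the second statement cannot be raised. The threshold $C_*$ is not explicit. We do not determine the best $\theta$ for large $C_1$, and we do not claim that the rates for shapes and states are sharp.

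The proofs borrow the inner variations of Savaré [21], tangential differences for the Signorini problem [16], and the Dahlberg–Kenig–Stein change of variables with a small Carleson condition, as used for linear equations in [3]. The mesh grading is that of [20]. The uniqueness proof adapts the isolation argument of [18]. For generic uniqueness in other free boundary problems see [7].

## 2. SETTING OF THE PROBLEM

Let $\hat\Omega=(a,b)\times(0,\gamma)$, $0<C_0<\gamma$, $C_1>0$, and
$$\Omega(\alpha)=\{x\in\hat\Omega\mid x_2>\alpha(x_1)\},$$
$$\mathcal U=\{\alpha\in C^{0,1}([a,b])\mid 0\le\alpha\le C_0,\ |\alpha'|\le C_1\},\qquad \mathcal U_{ad}=\{\alpha\in\mathcal U\mid \operatorname{meas}\Omega(\alpha)=C_2\}\neq\emptyset .$$
The graph of $\alpha$ is denoted by $\Gamma_C=\Gamma_C(\alpha)$, and the union of the upper and lateral sides of $\hat\Omega$ by $\Sigma$. The stress is $\tau_{ij}(v)=C_{ijkl}\varepsilon_{kl}(v)$, where $\varepsilon(v)$ is the linear strain. Throughout we assume:

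**(A1)** The $C_{ijkl}$ are Lipschitz on $\hat\Omega$, have the usual symmetries, and satisfy $m|\xi|^2\le C_{ijkl}\xi_{ij}\xi_{kl}\le M|\xi|^2$ for symmetric $\xi$, with $m>0$.

**(A2)** A finite set $Z\subset\Sigma\cap\{x_2>C_0\}$, containing the upper corners, cuts $\Sigma$ into segments. Each segment is either clamped or loaded, and at least one is clamped. Their parts in $\partial\Omega(\alpha)$ form $\Gamma_D$ and $\Gamma_P$.

**(A3)** The body force $F$ belongs to $L^\infty(\hat\Omega)^2$, and the traction $P$ is Lipschitz on each loaded segment.

Put
$$V(\alpha)=\{v\in H^1(\Omega(\alpha))^2\mid v=0\text{ on }\Gamma_D\},\qquad K(\alpha)=\{v\in V(\alpha)\mid v_2\ge-\alpha\text{ on }\Gamma_C\},$$
$$\mathcal B(u,v)=\int_{\Omega(\alpha)}\tau(u):\varepsilon(v),\qquad \langle L,v\rangle=\int_{\Omega(\alpha)}F\cdot v+\int_{\Gamma_P}P\cdot v,\qquad J_\alpha(v)=\tfrac12\mathcal B(v,v)-\langle L,v\rangle .$$
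The state $u(\alpha)$ minimizes $J_\alpha$ over $K(\alpha)$, and $E(\alpha)=J_\alpha(u(\alpha))$. The design problem is
$$(\mathbf P)\qquad\text{find }\alpha^*\in\mathcal U_{ad}\text{ with }E(\alpha^*)=E^*:=\inf_{\mathcal U_{ad}}E .$$
It has a solution [12].

The letters $c$ and $r_0$ denote positive constants that depend on the data, but not on $\alpha\in\mathcal U$ or $h$. They depend on $F$ only through a bound for $\|F\|_\infty$. The letter $\kappa$ denotes positive constants that depend only on $m$ and $M$.

The domains $\Omega(\alpha)$ are uniformly bi-Lipschitz images of a rectangle. The Sobolev, Poincaré and trace inequalities therefore hold uniformly in $\alpha$. So does Korn's inequality [15, 19]. Thus
$$\|v\|_1^2\le c\,\mathcal B(v,v),\qquad |\langle L,v\rangle|\le c\int_{\Omega(\alpha)}|\nabla v|\qquad\forall v\in V(\alpha).\tag{2.1}$$
For $u=u(\alpha)$ and $v\in K(\alpha)$,
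$$J_\alpha(v)-E(\alpha)=\tfrac12\mathcal B(v-u,v-u)+\big\{\mathcal B(u,v-u)-\langle L,v-u\rangle\big\}\ge c^{-1}\|v-u\|_1^2,\tag{2.2}$$
since the term in braces is nonnegative by the variational inequality. Taking $v=0$ in that inequality gives $\|u\|_1\le c$.

For fields $v,\tilde v$ on different domains, $|||v-\tilde v|||$ denotes the $L^2(\hat\Omega)$ distance between the pairs $(v,\nabla v)$ and $(\tilde v,\nabla\tilde v)$, each extended by zero. It dominates the $H^1$ distance on the intersection of the domains.

## 3. ESTIMATES OF THE STATE

For $\alpha\in\mathcal U$ write $\Omega=\Omega(\alpha)$, $u=u(\alpha)$ and $d(x)=\operatorname{dist}(x,\Gamma_C\cup Z)$. Let $g=1+|\nabla u|$ in $\Omega$ and $g=1$ elsewhere. The error analysis rests on the layer estimate
$$\int_{\{d<t\}}g^2\le c\,t^\theta\qquad\forall t\in(0,1],\ \forall\alpha\in\mathcal U .\tag{3.1}$$
We first prove it for some $\theta>0$, and then for $\theta=1$ when $C_1$ is small.

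**LEMMA 3.1:** *There is $p>2$, independent of $\alpha$, such that for all discs of radius $r\le r_0$*
$$\Big(r^{-2}\int_{B_r}g^p\Big)^{2/p}\le c\,r^{-2}\int_{B_{2r}}g^2 .\tag{3.2}$$
*Hence $u$ is continuous on $\bar\Omega$, $|u|\le c$, and (3.1) holds with $\theta=1-2/p$.*

*Proof:* We may assume that $B_r$ meets $\Omega$. Define a field $k$ as follows.

- If $B_{2r}$ meets $\Gamma_D$, let $k=0$.
- If it meets $\Gamma_C$ but not $\Gamma_D$, let $k=k^0-\alpha e_2$, where $k^0$ is the mean of $u+\alpha e_2$ over an arc of $\Gamma_C\cap B_{3r}$ of length $r$. Note that $k^0_2\ge0$.
- Otherwise let $k$ be the mean of $u$ over $\Omega\cap B_{2r}$.

Put $w=u-k$, and let $0\le\eta\le1$ be a cut-off function between $B_r$ and $B_{2r}$. In each case $u-\eta^2w\in K(\alpha)$, so $\mathcal B(w,\eta^2w)\le c\int|\nabla(\eta^2w)|$. By symmetry of the coefficients,
$$\mathcal B(\eta w,\eta w)\le\mathcal B(w,\eta^2w)+c\int|\nabla\eta|^2|w|^2 .$$
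Now (2.1), Young's inequality and the Sobolev–Poincaré inequality give
$$\int_{B_r}g^2\le cr^2+cr^{-2}\int_{\Omega\cap B_{2r}}|w|^2\le cr^{-2}\Big(\int_{B_{cr}}g\Big)^2 .$$
By covering, $B_{cr}$ may be replaced by $B_{2r}$. Gehring's lemma [9, Ch. V] states that such a reverse Hölder inequality on all small discs implies (3.2). The other claims follow from the Sobolev and Hölder inequalities. ■

**LEMMA 3.2:** *There is $\nu\in(0,\frac14)$ such that, for $x\in\bar\Omega$ and $r=d(x)>0$,*
$$\int_{\Omega\cap B_{\nu r}(x)}|\nabla^2u|^2\le cr^{-2}\int_{B_{r/2}(x)}g^2 .\tag{3.3}$$
*Consequently (3.1) implies*
$$\int_{\Omega\cap\{t\le d\le 2t\}}|\nabla^2u|^2\le ct^{\theta-2}.\tag{3.4}$$

*Proof:* For small $\nu$, the disc $B_{2\nu r}(x)$ misses $\Gamma_C$ and meets at most one segment of $\Sigma$. In this disc $u$ solves a linear system, with at most a Dirichlet or a traction condition on a straight line. So (3.3) is the classical local $H^2$ estimate, rescaled. The loads contribute at most $c$, which the right side absorbs because $g\ge1$. A covering gives (3.4). ■

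**LEMMA 3.3:** *Suppose (3.1) holds with some $\theta\le1$. Then for $\alpha,\tilde\alpha\in\mathcal U$*
$$|E(\alpha)-E(\tilde\alpha)|+|||u(\alpha)-u(\tilde\alpha)|||^2\le c\,\|\alpha-\tilde\alpha\|_\infty^\theta .$$

*Proof:* We may assume that $\delta=\|\alpha-\tilde\alpha\|_\infty>0$ is so small that $Z$ lies above the level $C_0+2\delta$. On $\Omega(\tilde\alpha)$ put
$$\zeta=(\alpha-\tilde\alpha)\Big(1-\frac{x_2-\tilde\alpha}{2\delta}\Big)^+,\qquad \Phi(x)=x+\zeta(x)e_2 .$$
Since $|\partial_2\zeta|\le\frac12$ and $|\partial_1\zeta|\le3C_1$, the map $\Phi$ is uniformly bi-Lipschitz onto $\Omega(\alpha)$. Let
$$w=u\circ\Phi,\qquad v=w+\min(\zeta^+,w_2^-)\,e_2,$$
where $t^\pm=\max(\pm t,0)$. The field $v$ vanishes on $\Gamma_D$, because $w$ does. On $\Gamma_C(\tilde\alpha)$ we have $v_2=\min(w_2+\zeta^+,w_2^+)\ge-\tilde\alpha$. So $v\in K(\tilde\alpha)$.

Above the graph of $\tilde\alpha+2\delta$ we have $v=u$. Below it, $|v|\le c$, $|\nabla v|\le c\,g\circ\Phi$ and $d\circ\Phi<3\delta$. By (3.1) and the boundedness of the loads,
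$$|J_{\tilde\alpha}(v)-E(\alpha)|+|||v-u|||^2\le c\delta^\theta .$$
Hence $E(\tilde\alpha)\le E(\alpha)+c\delta^\theta$, and the same holds with the two shapes exchanged. Finally (2.2) gives $\|v-u(\tilde\alpha)\|_1^2\le c\delta^\theta$. ■

To reach $\theta=1$ we treat in turn the points of $Z$ on straight sides, the four corners, and the open arc $\Gamma_C$.

**LEMMA 3.4:** *If $z\in Z$ is not a corner, then $D(r):=\int_{B_r(z)}g^2\le cr$ for $r\le r_0$.*

*Proof:* Let $e$ be a unit tangent to $\Sigma$ at $z$, pointing into a clamped segment if one is adjacent. Let $\eta\ge0$ be a fixed smooth function with small support, equal to 1 near $z$. For small $s>0$, the map $\Phi_s=\mathrm{id}+s\eta e$ takes $\Omega$ onto itself, and $u\circ\Phi_s\in K(\alpha)$.

We have $\|u\circ\Phi_s-u\|_0\le cs$. Changing variables in the elastic energy and in the traction term then gives $J_\alpha(u\circ\Phi_s)\le E(\alpha)+cs$. Here we use that $u$ is bounded and that $P$, extended by zero, has bounded variation. By (2.2), $\|u\circ\Phi_s-u\|_1^2\le cs$.

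Take $s=\Lambda r$ with $\Lambda\ge1/\nu$. Then
$$D(r)\le cs+2\int_{B_r(z+se)}g^2 .$$
By (3.3) and the embedding $H^1\subset L^8$,
$$\Big(s^{-2}\int_{B_{\nu s}(z+se)}g^8\Big)^{1/4}\le cs^{-2}D(2s).$$
Hölder's inequality now yields
$$\frac{D(r)}r\le c\Lambda+c\Lambda^{-1/2}\,\frac{D(2\Lambda r)}{2\Lambda r},$$
with $c$ independent of $\Lambda$. Fix $\Lambda$ so that $c\Lambda^{-1/2}\le\frac12$, and iterate. ■

At the corners we need a decay strictly faster than $r$. We begin with a model problem on $Q_r=(0,r)^2$. Call $\{x_1=0\}$ the *wall* and $\{x_2=0\}$ the *floor*. Let $\mathcal C\subset\mathbb R^2$ be $\{0\}$, $\mathbb R^2$, or a half-plane $\{v_2\ge\text{const}\}$. We require $v\in\mathcal C$ on the floor and consider two cases:

(a) $v=0$ on the wall, and $0\in\mathcal C$;

(b) the wall is free, and $\mathcal C\ne\{0\}$.

A *model solution* minimizes $\int_{Q_r}\tau(v):\varepsilon(v)$ under these constraints, for its own trace on the other two sides. The coefficients are constant and satisfy (A1). We write $D_v(\rho)=\int_{Q_\rho}|\nabla v|^2$.

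**LEMMA 3.5:** *There is $\rho_0=\rho_0(m,M)\in(0,\frac12)$ such that every model solution on $Q_1$ satisfies $D_v(\rho)\le\frac\rho8D_v(1)$ for some $\rho\in[\rho_0,\frac12]$.*

*Proof:* We normalize $D_v(1)=1$.

*Step 1: preliminary bounds.* Let $\Phi_s=\mathrm{id}+s\eta e_1$, where $\eta\in C_0^\infty((-1,1)^2)$, $\eta\geq0$, and $\eta=1$ on $Q_{1/2}$. For small $s>0$ put $S_s=(0,s)\times(0,\frac12)$. We claim that
$$\int_{S_s}|\varepsilon(v)|^2\le\kappa s .$$
In case (b), $v\circ\Phi_s$ is a competitor. Its energy is at most that of $v$ on $Q_1\setminus S_s$ plus $\kappa s$, and the claim follows from minimality. In case (a), extend $v$ by zero across the wall. Then $v\circ\Phi_{-s}$ is a competitor which vanishes on $S_s$, and its energy exceeds that of $v$ by at most $\kappa s$. The claim follows as in (2.2).

By Korn's inequality there are skew matrices $R_\rho$ with $\int_{Q_\rho}|\nabla v-R_\rho|^2\le\kappa\rho$. Thus $|R_\rho-R_{2\rho}|\le\kappa\rho^{-1/2}$, and summation gives $|R_\rho|\le\kappa\rho^{-1/2}$. Also, $v$ is smooth up to the open wall, so Fatou's lemma applies as $s\to0$. We obtain the first two of the bounds
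$$D_v(\rho)\le\kappa\rho,\qquad\int_0^{1/2}|\varepsilon(v)(0,x_2)|^2dx_2\le\kappa,\qquad D_v(\rho)\le\kappa\rho^{-2}\Big(\int_{Q_{2\rho}}|\nabla v|\Big)^2\tag{3.5}$$
for $\rho\le\frac12$. The third is proved as in Lemma 3.1, with $k=0$ in case (a), and with $k$ the mean of $v$ on the floor of $Q_{2\rho}$ in case (b).

*Step 2: blow-up.* Suppose the lemma is false. Then there are normalized model solutions $v_n$ with $D_{v_n}(\rho)>\rho/8$ on $[n^{-2},\frac12]$. We may assume that all belong to the same case and that their coefficients converge.

Define the dilates $w^R=R^{-1/2}w(R\,\cdot)$. A subsequence of $v_n^{1/n}$, taken modulo constants in case (b), converges to a field $w$ on the quadrant. The convergence is weak in each $H^1(Q_R)$ and smooth on compact subsets of $\{x_1\ge0,\ x_2>0\}$. Hence the gradients converge in $L^1(Q_R)$. By (3.5),
$$D_w(R)\le\kappa R,\qquad\int_{Q_R}|\nabla w|\ge\kappa^{-1}R^{3/2}\qquad\forall R>0 .\tag{3.6}$$
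Moreover $\operatorname{div}\tau(w)=0$. In case (a), $w=0$ on the wall. In case (b),
$$\int\tau(w):\nabla\varphi\ge0\quad\text{for all }\varphi\in C_0^\infty(\mathbb R^2)^2\text{ with }\varphi_2\ge0\text{ on the floor}.\tag{3.7}$$

In the same way, every sequence of dilates of $w$ has a convergent subsequence, and the limit inherits all these properties. By (3.5), $\int_0^\infty|\varepsilon(w)(0,x_2)|^2dx_2\le\kappa$. Replacing $w$ by a limit of $w^R$ as $R\to\infty$, we may therefore assume
$$\varepsilon(w)=0\quad\text{on the wall}.\tag{3.8}$$
In case (a), $w$ then has zero Cauchy data on the wall. Holmgren's theorem gives $w=0$, contrary to (3.6). It remains to treat case (b).

*Step 3: removal of the contact pressure.* Let $U$ be the Airy function of $\tau(w)$:
$$\partial_2^2U=\tau_{11},\qquad\partial_1\partial_2U=-\tau_{12},\qquad\partial_1^2U=\tau_{22}.$$
Compatibility of the strain gives $q(\partial)U=0$, where $q$ is a positive definite quartic form.

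By (3.7), along the whole boundary of the quadrant $\partial_2U$ is constant and $\partial_1U$ is monotone, and $\partial_1U$ is constant on the wall. After subtracting an affine function and using (3.8), we have:

- $U$, $\nabla U$ and $\nabla^2U$ vanish on the wall;
- on the floor, $\partial_2U=0$ and $U$ has one sign.

The Airy functions $U^R=R^{-3/2}U(R\,\cdot)$ of the dilates are bounded in $H^2$ on every square, and in every $C^k$ locally near the open wall. Along a sequence $T\to\infty$, the means $T^{-1}\int_0^TU^{e^t}dt$ thus converge to a solution $\bar U$ which is homogeneous of degree $3/2$.

We show that $\bar U=0$. The function $V=\partial_2\bar U$ is a homogeneous solution of degree $1/2$, with $V=\partial_1V=\partial_1^2V=0$ on the wall. Its angular part solves a regular linear differential equation of order four. Such functions therefore form a one-dimensional space. If $\lambda_1,\dots,\lambda_4$ are the roots of $q(\lambda,1)$, this space is spanned by
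$$V_0(x)=\int_0^\infty\frac{x_1^3\,t^{1/2}}{\prod_k(x_2+t+\lambda_kx_1)}\,dt .$$
Indeed, for distinct roots $x_1^3/\prod_k(x_2+\lambda_kx_1)$ is a linear combination of the solutions $(x_2+\lambda_kx_1)^{-1}$. By continuity it is also a solution for multiple roots. The homogeneity of $V_0$ and its vanishing on the wall are evident.

The roots are nonreal and come in conjugate pairs, so $V_0>0$ on the floor. Since $V=0$ there, $V\equiv0$. Then $\bar U$ is a multiple of $x_1^{3/2}$, and the equation forces $\bar U=0$.

On the floor, the functions $U^{e^t}$ thus have one sign, and their means tend to zero locally uniformly. Hence there are $R_n$ with $\int_0^n|U^{R_n}(x_1,0)|\,dx_1\to0$. Replace $w$ by a limit of $w^{R_n}$. Then (3.6) and (3.8) persist, and $\nabla U=0$ on both edges. That is, $w$ is traction free on the whole boundary.

*Step 4: conclusion.* Step 1, with the axes exchanged, now applies to every dilate of $w$. It gives $\int_0^\infty|\varepsilon(w)(x_1,0)|^2dx_1\le\kappa$. Dilates now converge smoothly up to the open floor as well. After one more limit $R\to\infty$, we have $\nabla^2U=0$ on both edges.

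Factor $q=q_1q_2$ into positive definite quadratic forms. The function $H=q_2(\partial)U$ solves $q_1(\partial)H=0$, vanishes on both edges, and satisfies $\int_{Q_R}H^2\le\text{const}\cdot R$ for all $R$. After a linear change of variables, $H$ is harmonic in a sector of angle $\omega<\pi$. Its sine coefficients are combinations of $r^{\pm k\pi/\omega}$, $k\geq1$, and the integral bound excludes all of these. So $q_2(\partial)U=0$. Holmgren's theorem gives $U=0$. Then $\nabla w$ is constant, which contradicts (3.6). ■

**LEMMA 3.6:** *There are $C_*,\sigma>0$, depending only on $m$ and $M$, with the following property. If $C_1\le C_*$ and $z$ is one of the four corners of $\Omega$, then $\int_{B_r(z)}g^2\le cr^{1+\sigma}$ for $r\le r_0$.*

*Proof:* Take first $z=(a,\alpha(a))$. On $Q_r$ put
$$y(x)=u\big(a+x_1,\alpha(a+x_1)+x_2\big)+\big(\alpha(a+x_1)-\alpha(a)\big)e_2 .$$
The constraints on $y$ are those of the model problem, with $\mathcal C=\{v_2\ge-\alpha(a)\}$. The other lower corner is treated by reflection. At an upper corner we use orthogonal coordinates, chosen so that the wall is clamped if either adjacent side is.

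Freeze the coefficients at $z$. Let $v$ be the model solution on $Q_r$ with the same trace as $y$ on the two outer sides. For $C_1\le1$, the variational inequality for $u$ and (2.1) give, with the frozen coefficients,
$$\int_{Q_r}\tau(y):\varepsilon(v-y)\ge-\big[(\kappa C_1+cr)D_y(r)^{1/2}+cr\big]\,D_{v-y}(r)^{1/2}.$$
Adding the variational inequality for $v$ and using Korn's inequality on the square, we get
$$D_{v-y}(r)\le\delta D_y(r)+cr^2,\qquad\delta=(\kappa C_1+cr)^2 .$$
Choose $C_*$ and $r_0$ so that $3\delta\le\rho_0/4$. By Lemma 3.5, rescaled, there is $\rho\in[\rho_0,\frac12]$ with
$$D_y(\rho r)\le\tfrac\rho4D_v(r)+2D_{v-y}(r)\le\big(\tfrac\rho2+3\delta\big)D_y(r)+cr^2\le\tfrac34\rho D_y(r)+cr^2 .$$

Iteration produces radii with $\rho_0\le r_{k+1}/r_k\le\frac12$ and
$$\frac{D_y(r_{k+1})}{r_{k+1}}\le\frac34\,\frac{D_y(r_k)}{r_k}+c2^{-k}.$$
Thus $D_y(r_k)/r_k\le c(3/4)^k\le cr_k^\sigma$, where $\rho_0^\sigma=3/4$. Consecutive radii are comparable and $\sigma<1$, so the lemma follows. ■

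We turn to the contact arc. On the half-plane $\mathbb R^2_+=\{x_2>0\}$ let $\|\cdot\|$ be the $L^2$ norm, and put
$$\delta_sW=W(\cdot+se_1)-W,\qquad[W]^2=\|W\|^2+\int_0^1\|\delta_sW\|^2\,\frac{ds}{s^2}.$$

**LEMMA 3.7:** *Let $\mu\ge0$ and $\Lambda>0$ satisfy*
$$\mu(x)\le\Lambda/x_2,\qquad\int_{I\times(0,|I|)}\mu\le\Lambda|I|\quad\text{for all intervals }I .\tag{3.9}$$
*Then, for every $W\in L^2(\mathbb R^2_+)^2$ with $\operatorname{div}W\in L^2$,*
$$\sup_{t>0}\int W_2(x_1,t)^2dx_1+\Lambda^{-1}\int\mu W_2^2\le\kappa\big([W]^2+\|\operatorname{div}W\|^2\big).$$

*Proof:* Take the Fourier transform in $x_1$. Put $w(t)=\hat W_2(\xi,t)$, $\lambda=1+|\xi|$, and
$$N(\xi)=\int_0^\infty\big(\lambda|w|^2+\lambda^{-1}|w'|^2\big)dt .$$
We have $w'=\widehat{\operatorname{div}W}-i\xi\hat W_1$, and $[W]^2$ is equivalent to $\iint\lambda|\hat W|^2$. So $\int N\,d\xi$ is bounded by the right side of the assertion. Since $|w(t)|^2\le N$, the supremum is bounded as claimed.

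Using $|w(t)-w(0)|^2\le\lambda tN$ for $t<1/\lambda$, and $1/t\le\lambda$ otherwise, we find
$$\int_0^\infty|w(t)-e^{-\lambda t}w(0)|^2\,\frac{dt}t\le\kappa N .$$
Thus $W_2=e^{-x_2}\mathcal Pf+R$, where $\mathcal Pf$ is the Poisson integral of $f=W_2(\cdot,0)$, and $\int R^2/x_2\le\kappa\int N\,d\xi$. The first condition in (3.9) controls $\int\mu R^2$. Under the second, Carleson's embedding theorem [22, Ch. II] states that $\int\mu|\mathcal Pf|^2\le\kappa\Lambda\int f^2$. ■

**LEMMA 3.8:** *After decreasing $C_*=C_*(m,M)$, estimate (3.1) holds with $\theta=1$ whenever $C_1\le C_*$.*

*Proof:* Lemmas 3.4 and 3.6 cover the discs around $Z$, so only the layer along $\Gamma_C$ remains. Extend $\alpha$ to $\mathbb R$ by constants. Its mollifications belong to $\mathcal U$, and their states converge by Lemmas 3.1 and 3.3. We may thus assume that $\alpha$ is smooth with bounded $\alpha''$, provided the constants do not depend on $\alpha''$.

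We first prove a local bound. If $z\in\Gamma_C$, $t\le r\le r_0$ and $B_{10r}(z)\cap\Sigma=\emptyset$, then
$$\int_{B_r(z)\cap\{d<t\}}g^2\le c\,\frac tr\int_{B_{10r}(z)}g^2 .\tag{3.10}$$

*Step 1: flattening.* Translate so that $z_1=0$, and divide $x$, $u$ and $\alpha$ by $r$. Let $\omega\geq0$ be a mollifier supported in $[-1,1]$, and put
$$\beta(x)=\int\omega(s)\alpha(x_1-sx_2)\,ds,\qquad\Psi(x)=x+\beta(x)e_2,\qquad y=u\circ\Psi+\beta e_2 .$$
Then $\nabla\beta(\cdot,x_2)=\psi_{x_2}*\alpha'$, where $\psi(s)=(\omega(s),-s\omega(s))$ and $\psi_t=t^{-1}\psi(\cdot/t)$. In particular $|\partial_i\beta|\le C_1$. For $C_1\le\frac14$, the map $\Psi$ is bi-Lipschitz and takes $\mathcal R=(-4,4)\times(0,4)$ into $\Omega\cap B_{10}(z)$.

The contact condition becomes $y_2\ge0$ on $\{x_2=0\}$. The variational inequality becomes
$$\int\Theta:\nabla\varphi\ge\int f\cdot\varphi,\qquad\Theta=A(\nabla y-e_2\otimes\nabla\beta),\quad|f|\le c .\tag{3.11}$$
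It holds for all $\varphi$ that vanish on the other three sides of $\mathcal R$ and satisfy $y_2+\varphi_2\ge0$ on $\{x_2=0\}$. Here $A$ is the symmetric tensor given by
$$A\xi:\xi'=(\det\nabla\Psi)\,(C\circ\Psi)(\xi\nabla\Psi^{-1}):(\xi'\nabla\Psi^{-1}).$$
It satisfies
$$|A-C(z)|\le\kappa C_1+cr,\qquad|\delta_sA|\le\kappa|\delta_s\nabla\beta|+cs .$$
For small $C_*$ and $r_0$, Korn's inequality therefore gives $\|\nabla\varphi\|^2\le\kappa\int A\nabla\varphi:\nabla\varphi$ for fields vanishing on those three sides. Also the matrix $(A_{i2k2})$ has an inverse bounded by $\kappa$, so that
$$G:=1+|\nabla y|\le\kappa\big(1+|\partial_1y|+|\Theta e_2|\big).\tag{3.12}$$
Put $Y=\int_{\mathcal R}G^2$.

*Step 2: the weight.* We claim that $\mu=\int_0^1|\delta_s\nabla\beta|^2s^{-2}ds$ satisfies (3.9) with $\Lambda=\kappa C_1^2$. The pointwise bound follows from $|\delta_s\nabla\beta|\le\kappa C_1\min(1,s/x_2)$.

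In the integral over $I\times(0,|I|)$, the range $s>|I|$ contributes at most $\kappa C_1^2|I|$. For $s\le|I|$ we may replace $\alpha'$ by its restriction to the concentric interval $5I$. The claim then follows from Plancherel's theorem, because
$$\int_0^\infty\!\!\int_0^\infty|e^{is\xi}-1|^2|\hat\psi(t\xi)|^2\,\frac{ds}{s^2}\,dt$$
is finite and independent of $\xi\neq0$.

*Step 3: tangential differences.* Fix $\eta\in C_0^\infty((-3,3)^2)$ with $0\le\eta\le1$ and $\eta=1$ on $[-2,2]^2$. Put $X=\int\mu\eta^2G^2$. This is finite, since $\mu$ is bounded when $\alpha''$ is.

For $0<s<1$ let $\varphi=\eta^2\delta_sy$. Both $\varphi$ and $-\varphi(\cdot-se_1)$ are admissible in (3.11), because adding either to $y$ gives a convex combination of $y$ and a horizontal translate. The sum of the two inequalities is
$$\int\delta_s\Theta:\nabla\varphi\le\int f\cdot\delta_{-s}\varphi\le cs\|\nabla\varphi\| .$$
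Moreover
$$|\delta_s\Theta-A\nabla\delta_sy(\cdot)|\ \text{ is controlled through }\ |\delta_s\Theta-A(\cdot+se_1)\nabla\delta_sy|\le(\kappa|\delta_s\nabla\beta|+cs)G,$$
and $\|\,|\nabla\eta|\,\delta_sy\|^2\le cs^2Y$. We use the last two bounds, commute $\eta$ as in Lemma 3.1, and apply the coercivity of $A(\cdot+se_1)$ and Young's inequality. This gives
$$\|\eta\nabla\delta_sy\|^2+\|\eta\delta_s\Theta\|^2\le\kappa\int\eta^2|\delta_s\nabla\beta|^2G^2+cs^2Y .$$
Integration against $ds/s^2$ yields
$$[\eta\nabla y]^2+[\eta\Theta]^2\le\kappa X+cY .$$

*Step 4: absorption.* Apply Lemma 3.7 to the four fields
$$\eta(\Theta_{i1},\Theta_{i2}),\qquad\eta(-\partial_2y_i,\partial_1y_i),\qquad i=1,2 .$$
Since $\operatorname{div}\Theta=-f$, each has $\|\operatorname{div}W\|^2\le cY$. Their second components are those of $\eta\Theta e_2$ and $\eta\partial_1y$. By (3.12),
$$\sup_t\int(\eta G)^2(x_1,t)\,dx_1+C_1^{-2}X\le\kappa X+cY .$$
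If $\kappa C_*^2\le1$, the supremum is at most $cY$. The preimage under $\Psi$ of $\Omega\cap B_1(z)\cap\{d<t\}$ lies in $(-1,1)\times(0,2t)$. Integrating in $x_2$ and scaling back, we obtain (3.10).

*Step 5: summation.* Cover the layer of width $t$ along $\Gamma_C$ by two discs of radius $ct$ at the lower corners and by discs admissible in (3.10). The latter can be chosen with radii $r$ comparable to their distance from the nearer lower corner, and with at most $c$ discs in each dyadic range of $r$. By Lemma 3.6, the two corner discs contribute at most $ct^{1+\sigma}$, and each of the others at most $ctr^\sigma$. The sum is at most $ct$. ■

## 4. FINITE ELEMENT APPROXIMATION OF (P)

From now on $\theta=1$ if $C_1\le C_*$, and otherwise $\theta$ is the exponent of Lemma 3.1.

The discretization is that of [13]. Given a partition $a=a_0<\dots<a_N=b$, let $\mathcal U_{ad}^h$ consist of the piecewise linear elements of $\mathcal U_{ad}$. For $\alpha_h\in\mathcal U_{ad}^h$, let $\mathcal T_h(\alpha_h)$ be a triangulation of $\Omega(\alpha_h)$ in which the $N$ segments of $\Gamma_C(\alpha_h)$ are sides and the points of $Z$ are nodes. All angles are at least a fixed $\delta_0>0$, on which $c$ may now depend. The triangles have diameters $h_T\le h\le\frac12$.

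Let $K_h(\alpha_h)$ be the set of continuous piecewise linear fields in $K(\alpha_h)$. Let $u_h(\alpha_h)$ minimize $J_{\alpha_h}$ over this set, with minimum $E_h(\alpha_h)$. The discrete problem is
$$(\mathbf P)_h\qquad\text{find }\alpha_h^*\in\mathcal U^h_{ad}\text{ with }E_h(\alpha_h^*)=E_h^*:=\inf_{\mathcal U^h_{ad}}E_h .$$
As in [13], the triangulation is assumed to depend continuously on $\alpha_h$, so that a solution exists.

We speak of the *graded case* if $C_1\le C_*$ and
$$h_T\le\max\big(h^2,\,h\sqrt{d_T}\big),\qquad d_T=\min_Td .\tag{4.1}$$
If $h_T$ is comparable to the right side of (4.1), the number of triangles is at most $c\int_\Omega(h^4+h^2d)^{-1}\le ch^{-2}|\log h|$. We put
$$\ell=h,\quad\epsilon_h=h^\theta\quad\text{in general};\qquad\ell=h^2,\quad\epsilon_h=h^2|\log h|\quad\text{in the graded case}.$$
In both cases $d_T\le\ell$ implies $h_T\le\ell$. In particular $a_i-a_{i-1}\le\ell$.

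Two further lemmas are needed. The first quantifies a density result of [2], and the second follows the pattern of Falk's estimate [6].

**LEMMA 4.1:** *For each $\alpha\in\mathcal U_{ad}$ there is $\alpha_h\in\mathcal U^h_{ad}$ with $\|\alpha-\alpha_h\|_\infty\le2C_1\ell$.*

*Proof:* For $|t|\le C_1\ell$, let $\alpha_h^t$ be the piecewise linear interpolant of $\min(C_0,(\alpha+t)^+)$. Then $\alpha_h^t\in\mathcal U$ and $\|\alpha_h^t-\alpha\|_\infty\le2C_1\ell$. For $t=C_1\ell$ we have $\alpha_h^t\ge\alpha$, and for $t=-C_1\ell$ we have $\alpha_h^t\le\alpha$. Some intermediate $t$ gives the area $C_2$. ■

**LEMMA 4.2:** *For every $\alpha_h\in\mathcal U^h_{ad}$,*
$$c^{-1}\|u_h(\alpha_h)-u(\alpha_h)\|_1^2\le E_h(\alpha_h)-E(\alpha_h)\le c\,\epsilon_h .$$

*Proof:* The first inequality is (2.2). For the second we may assume that $h$ is small. The state $u=u(\alpha_h)$ is continuous. Its Lagrange interpolant $\Pi_hu$ lies in $K_h(\alpha_h)$, since $\alpha_h$ is linear on each contact side. Put $w=\Pi_hu-u$.

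Let $\mathcal N$ be the union of the triangles with $d_T\le\ell$. On each of them, by [1],
$$\|\nabla w\|_{L^p(T)}+h_T^{-1}\|w\|_{L^p(T)}\le c\|\nabla u\|_{L^p(T)} .$$
Each lies in a disc of radius $4\ell$ centred at a point of a maximal $\ell$-separated subset of $\Gamma_C\cup Z$. Apply Hölder's inequality and (3.2) in each disc, and sum. With (3.1) this gives
$$\int_{\mathcal N}\big(|\nabla w|^2+\ell^{-2}|w|^2\big)\le c\int_{\{d<8\ell\}}g^2\le c\ell^\theta .\tag{4.2}$$

On the other triangles $\int_T|\nabla w|^2\le ch_T^2\int_T|\nabla^2u|^2$. We sum using (3.4) with $t=2^k\ell$, $k\ge0$. In general the result is at most
$$ch^2\sum_k(2^kh)^{\theta-2}\le ch^\theta .$$
In the graded case $h_T^2\le\ell d_T$, so each of the $O(|\log h|)$ layers contributes at most $c\ell$. In both cases $\mathcal B(w,w)\le c\epsilon_h$.

It remains to bound the term in braces in (2.2). Let $\chi=(1-d/\ell)^+$. Both fields $u\pm(1-\chi)w$ belong to $K(\alpha_h)$. Hence, by (2.1), (3.1) and (4.2),
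$$\mathcal B(u,w)-\langle L,w\rangle=\mathcal B(u,\chi w)-\langle L,\chi w\rangle\le c\int_{\Omega\cap\{d<\ell\}}g\,|\nabla(\chi w)|\le c\ell^\theta .$$
Thus $E_h(\alpha_h)\le J_{\alpha_h}(\Pi_hu)\le E(\alpha_h)+c\epsilon_h$. ■

We can now prove the main estimate.

**THEOREM 4.1:** *Assume (A1)–(A3), and let $\alpha_h^*$ be any solution of $(\mathbf P)_h$. Then*
$$0\le E(\alpha_h^*)-E^*\le E_h^*-E^*\le c\,\epsilon_h,\qquad\|u_h(\alpha_h^*)-u(\alpha_h^*)\|_{1,\Omega(\alpha_h^*)}\le c\,\epsilon_h^{1/2}.$$
*Here $\epsilon_h=h^\theta$ with some $\theta>0$ for arbitrary $C_1$. If $C_1\le C_*(m,M)$, then $\epsilon_h=h$. If in addition (4.1) holds, then $\epsilon_h=h^2|\log h|$.*

*Proof:* Let $\alpha^*$ solve $(\mathbf P)$, and let $\alpha_h$ be its approximation from Lemma 4.1. By Lemmas 4.2 and 3.3,
$$E^*\le E(\alpha_h^*)\le E_h^*\le E_h(\alpha_h)\le E(\alpha_h)+c\epsilon_h\le E^*+c\ell^\theta+c\epsilon_h .$$
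Since $\ell^\theta\le c\epsilon_h$, the first assertion follows. The second is contained in Lemma 4.2. ■

The shapes need not converge for every load: if $F=0$ and $P=0$, all shapes are optimal. We show that this degeneracy is exceptional.

For $j\ge1$, let $\mathcal D_j$ be the family of open dyadic squares of side $2^{-j}$ contained in $\hat\Omega$. Fix two nonzero fields in $C_0^\infty((0,1)^2)^2$ with disjoint supports. Let $\varphi_{Q,1},\varphi_{Q,2}$ be their rescaled copies in $Q\in\mathcal D_j$, normalized by
$$\int\tau(\varphi_{Q,i}):\varepsilon(\varphi_{Q,i})=2^{-4j}.$$
Their amplitudes are of order $4^{-j}$, so $|\operatorname{div}\tau(\varphi_{Q,i})|\le c$. Let the variables $\xi_{Q,i}$ be independent and uniformly distributed in $[-1,1]$, and set
$$G_\xi=-\sum_{j\ge1}j^{-2}\sum_{Q\in\mathcal D_j}\sum_{i=1}^2\xi_{Q,i}\operatorname{div}\tau(\varphi_{Q,i}).$$
The series converges in $L^\infty$, and $\|G_\xi\|_\infty\le c$.

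**THEOREM 4.2:** *Assume (A1)–(A3) with $F=F_0+\varrho G_\xi$, where $F_0\in L^\infty(\hat\Omega)^2$ and $\varrho>0$ are arbitrary. For almost every $\xi$, problem $(\mathbf P)$ has exactly one solution $\alpha^*$, and there is $c_\xi$ such that, for all $h$ and all solutions $\alpha_h^*$ of $(\mathbf P)_h$,*
$$\|\alpha_h^*-\alpha^*\|_\infty\le c_\xi\,\epsilon_h^{1/6}|\log h|,\qquad|||u_h(\alpha_h^*)-u(\alpha^*)|||\le c_\xi\big(\epsilon_h^{1/6}|\log h|\big)^{\theta/2}.$$
*In particular, these conclusions hold for a dense set of body forces in $L^\infty(\hat\Omega)^2$.*

*Proof:* For $Q\in\mathcal D_j$, let $E_Q^+$ be the infimum of $E$ over the $\alpha\in\mathcal U_{ad}$ with $Q\subset\Omega(\alpha)$. Let $E_Q^-$ be the infimum over those with $Q\cap\Omega(\alpha)=\emptyset$. We consider only squares for which both classes are nonempty. Both numbers are continuous functions of $\xi$.

Fix all variables except $\xi_Q=(\xi_{Q,1},\xi_{Q,2})$. Write
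$$F=F'-\operatorname{div}\tau(\varphi),\qquad\varphi=\varrho j^{-2}\sum_i\xi_{Q,i}\varphi_{Q,i},$$
and let $J'_\alpha$ be the energy with body force $F'$. The number $E_Q^-$ does not depend on $\xi_Q$. If $Q\subset\Omega(\alpha)$, then $K(\alpha)+\varphi=K(\alpha)$ and
$$J_\alpha(v+\varphi)=J'_\alpha(v)-\int F'\cdot\varphi-\tfrac12\mathcal B(\varphi,\varphi).$$
The last two terms depend neither on $\alpha$ nor on $v$. Hence
$$E_Q^+-E_Q^-=(\text{an affine function of }\xi_Q)-\tfrac12\varrho^2j^{-4}2^{-4j}|\xi_Q|^2 .$$

The set of $\xi_Q$ where $|E_Q^+-E_Q^-|\le t$ is therefore contained in an annulus or a disc of area at most $4\pi t\varrho^{-2}j^42^{4j}$. For $t=j^{-6}2^{-6j}$, Fubini's theorem shows that this event has probability at most $\pi\varrho^{-2}j^{-2}4^{-j}$. There are at most $c4^j$ squares in $\mathcal D_j$, so these probabilities have a finite sum. By the Borel–Cantelli lemma, for almost every $\xi$ there is $j_0$ with
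$$|E_Q^+-E_Q^-|>j^{-6}2^{-6j}\qquad\forall Q\in\mathcal D_j,\ j\ge j_0 .\tag{4.3}$$

Fix such a $\xi$. Let $\alpha^*$ be optimal, let $\alpha\in\mathcal U_{ad}$, and suppose $\delta=\|\alpha-\alpha^*\|_\infty>0$. By the slope bound, the region between the two graphs contains a square of side $\delta/c$. It therefore contains some $Q\in\mathcal D_j$ with $j\ge j_0$ and $2^{-j}\ge\delta/c_\xi$.

This square lies in one of the two domains and misses the other. So one of $E_Q^\pm$ equals $E^*$, and the other lies in $[E^*,E(\alpha)]$. By (4.3),
$$E(\alpha)-E^*\ge c_\xi^{-1}\Big(\frac{\delta}{\log(2C_0/\delta)}\Big)^6 .$$
This proves uniqueness. Taking $\alpha=\alpha_h^*$ and using Theorem 4.1, we obtain the estimate for the shapes. The estimate for the states follows from it, Lemma 3.3 and Theorem 4.1. ■

## 5. EXAMPLES

Let the upper side be clamped and the lateral sides loaded. The material satisfying (A1) and the bound $C_1>0$ are arbitrary.

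*Example 5.1: every admissible shape is the unique optimum for some load.* Fix $\alpha^\circ\in\mathcal U_{ad}$. Let $u^\circ=\chi(x_2)e_2$, where $\chi$ is smooth, $\chi=1$ on $[0,C_0]$ and $\chi(\gamma)=0$. With $n$ the outer normal and $\varrho>0$, put
$$P=\tau(u^\circ)n,\qquad F=-\operatorname{div}\tau(u^\circ)-\varrho\,\mathbf 1_{\hat\Omega\setminus\Omega(\alpha^\circ)}\,e_2 .$$
These loads satisfy (A3). The number $E^\circ=-\frac12\mathcal B(u^\circ,u^\circ)$ does not depend on the shape.

Let $\alpha\in\mathcal U_{ad}$ and $S=\Omega(\alpha)\setminus\Omega(\alpha^\circ)$. For $w\in V(\alpha)$, Green's formula and (2.1) give
$$J_\alpha(u^\circ+w)=E^\circ+\tfrac12\mathcal B(w,w)+\varrho\int_S(1+w_2)\ge E^\circ+(\varrho-c\varrho^2)\operatorname{meas}S,$$
with $c$ independent of $\varrho$. Equality holds for $\alpha=\alpha^\circ$ and $w=0$. By the area constraint, $\operatorname{meas}S=\frac12\|\alpha-\alpha^\circ\|_{L^1}$. For small $\varrho$ we conclude that $E^*=E^\circ$ and
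$$E(\alpha)-E^*\ge\tfrac\varrho4\|\alpha-\alpha^\circ\|_{L^1}\qquad\forall\alpha\in\mathcal U_{ad}.\tag{5.1}$$

*Example 5.2: the exponents for small slopes are best possible.* Let $(a,b)=(0,1)$ and $C_2=\gamma-C_0/2$. In Example 5.1 take
$$\alpha^\circ(x_1)=\frac{C_0}2+c_0\sum_{k\ge1}k^{-2}2^{-k}\cos(2^{k+1}\pi x_1).$$
This belongs to $\mathcal U_{ad}$ for small $c_0>0$.

Let $\alpha_h\in\mathcal U$ be piecewise linear on any partition into $N\ge2$ intervals. Integration by parts gives
$$\Big|\int_0^1\alpha_h\cos(2^{k+1}\pi x_1)\,dx_1\Big|\le C_1N4^{-k}.$$
Hence, for every $k$,
$$\|\alpha_h-\alpha^\circ\|_{L^1}\ge\tfrac{c_0}2k^{-2}2^{-k}-C_1N4^{-k}.$$
Choose the least $k$ with $2^kk^{-2}\ge4C_1N/c_0$. Then $k\le c\log N$ and $2^k\le cNk^2$. Since $E_h\ge E$, (5.1) yields
$$E_h^*-E^*\ge c^{-1}N^{-1}(\log N)^{-4}$$
for every partition and every triangulation.

On quasi-uniform meshes $N\le c/h$. On meshes with $h_T$ comparable to the right side of (4.1), $N\le c/h^2$. For $C_1\le C_*$, the exponents 1 and 2 in the estimate of $E_h^*-E^*$ in Theorem 4.1 therefore cannot be increased.

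## REFERENCES

[1] P. G. CIARLET, *The Finite Element Method for Elliptic Problems*, North-Holland, Amsterdam, 1978.

[2] D. BEGIS and R. GLOWINSKI, *Application de la méthode des éléments finis à l'approximation d'un problème de domaine optimal*, Appl. Math. Optim. 2 (1975), 130–169.

[3] M. DINDOŠ, J. PIPHER and D. RULE, *Boundary value problems for second-order elliptic operators satisfying a Carleson condition*, Comm. Pure Appl. Math. 70 (2017), 1316–1365.

[4] G. DROUET and P. HILD, *Optimal convergence for discrete variational inequalities modelling Signorini contact in 2D and 3D without additional assumptions on the unknown contact set*, SIAM J. Numer. Anal. 53 (2015), 1488–1507.

[5] K. EPPLER, H. HARBRECHT and R. SCHNEIDER, *On convergence in elliptic shape optimization*, SIAM J. Control Optim. 46 (2007), 61–83.

[6] R. S. FALK, *Error estimates for the approximation of a class of variational inequalities*, Math. Comp. 28 (1974), 963–971.

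[7] X. FERNÁNDEZ-REAL and H. YU, *Generic properties in free boundary problems*, arXiv:2308.13209.

[8] I. FUMAGALLI, N. PAROLINI and M. VERANI, *Shape optimization for Stokes flow: a reference domain approach*, arXiv:1403.3540.

[9] M. GIAQUINTA, *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*, Princeton University Press, 1983.

[10] W. GONG, C. MA and Z. ZHANG, *An unfitted finite element method for PDE-constrained shape optimization via shape gradient flow*, arXiv:2604.08917.

[11] J. HASLINGER and R. A. E. MÄKINEN, *Introduction to Shape Optimization: Theory, Approximation, and Computation*, SIAM, Philadelphia, 2003.

[12] J. HASLINGER and P. NEITTAANMÄKI, *On the existence of optimal shapes in contact problems*, Numer. Funct. Anal. Optim. 7 (1984), 107–124.

[13] J. HASLINGER and P. NEITTAANMÄKI, *Shape optimization in contact problems. Approximation and numerical realization*, Math. Model. Numer. Anal. 21 (1987), 269–291.

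[14] J. HASLINGER and P. NEITTAANMÄKI, *Finite Element Approximation for Optimal Shape, Material and Topology Design*, 2nd ed., Wiley, Chichester, 1996.

[15] J. HASLINGER, P. NEITTAANMÄKI and T. TIIHONEN, *Shape optimization in contact problems based on penalization of the state inequality*, Apl. Mat. 31 (1986), 54–77.

[16] D. KINDERLEHRER, *Remarks about Signorini's problem in linear elasticity*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 8 (1981), 605–645.

[17] B. KINIGER and B. VEXLER, *A priori error estimates for finite element discretizations of a shape optimization problem*, ESAIM Math. Model. Numer. Anal. 47 (2013), 1733–1763.

[18] K. MULMULEY, U. V. VAZIRANI and V. V. VAZIRANI, *Matching is as easy as matrix inversion*, Combinatorica 7 (1987), 105–113.

[19] J. A. NITSCHE, *On Korn's second inequality*, RAIRO Anal. Numér. 15 (1981), 237–248.

[20] J. PFEFFERER and M. WINKLER, *Finite element error estimates for normal derivatives on boundary concentrated meshes*, arXiv:1804.05723.

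[21] G. SAVARÉ, *Regularity and perturbation results for mixed second order elliptic problems*, Comm. Partial Differential Equations 22 (1997), 869–899; *Regularity results for elliptic equations in Lipschitz domains*, J. Funct. Anal. 152 (1998), 176–201.

[22] E. M. STEIN, *Harmonic Analysis*, Princeton University Press, 1993.
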